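# Solving Bilevel Conformal Training: A Near-Optimal Stochastic Algorithm for Large Samples and a Sharp Tractability Threshold for Logistic DPSM

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal training fits a classifier so that its conformal prediction sets are small. Shi et al. (2025) cast this task as a bilevel problem whose lower level is a quantile of $n$ scores. They proposed the DPSM iteration and left open whether a simple stochastic gradient method solves the problem with a guarantee.

We give such a method. For Lipschitz models, it finds a Goldstein $(\delta,\epsilon)$-stationary point of the exact bilevel objective with $O(\delta^{-1}\epsilon^{-3})$ single-sample gradients, in any dimension. If the scores have density at most $\kappa\ge1$ around their quantile, it also needs only $\tilde O(\delta^{-1}\epsilon^{-3}+\kappa n/\epsilon)$ score evaluations. For large $n$ and $1\lesssim\kappa\lesssim1/\max(\delta,\epsilon)$, we prove that this is optimal up to a logarithm.

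We also determine when the DPSM iteration itself has a guarantee, for binary logistic models with fixed offsets and unsplit training data. There is an explicit threshold $\lambda^*(\tau)$ for the weight of the size loss. At or below it, the iteration reaches an approximate fixed point in polynomially many steps. Above it, finding such a point by any method is PPAD-complete.

## 1 Introduction

In diagnosis or triage, a classifier is most useful when it returns a short list of labels that contains the truth with a prescribed probability. Conformal prediction (CP) provides this guarantee for any model (Vovk et al., 2005), but the length of the list depends on the model. Conformal training therefore adds the prediction set size to the training loss (Stutz et al., 2022).

The difficulty is that the sets are cut at a quantile of all $n$ scores, which moves with the model. A mini-batch quantile changes the objective, while recomputing the exact quantile costs a full pass over the data at every step.

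Shi et al. (2025) keep the exact quantile as the lower level of a bilevel problem. Their *Direct Prediction Set Minimization (DPSM)* iteration tracks it with one extra scalar. They observe that the usual assumptions of bilevel optimization fail here, and they pose a simple, provably convergent stochastic gradient method as an open challenge. This leads to our main question: *what does it cost to solve the exact bilevel problem by stochastic gradient steps, and when does the DPSM iteration have a guarantee?*

**Contributions.** In this summary, the Lipschitz constants and the initial gap are treated as constants.

- **A convergent algorithm (Theorem 4.3).** For Lipschitz models, *Lazy DPSM* reaches Goldstein stationarity of the exact objective in $O(\delta^{-1}\epsilon^{-3})$ steps, each using two single-sample gradients. Under a density bound $\kappa$ on the scores, maintaining the exact quantile costs $\tilde O(\kappa/\epsilon)$ forward passes over the data in total, plus $O(1)$ evaluations per step.
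- **A matching lower bound (Theorem 4.5).** If $1\lesssim\kappa\lesssim1/\max(\delta,\epsilon)$ and $n\gtrsim1/\epsilon$, every randomized algorithm needs $\Omega(\kappa n/\epsilon)$ queries in high dimension. In this range, Lazy DPSM is optimal up to a logarithm once $\kappa n\ge\delta^{-1}\epsilon^{-2}$.
- **A sharp threshold for DPSM (Theorem 3.2).** For binary logistic models with offsets and unsplit data, the DPSM iteration finds an approximate fixed point in polynomially many steps if $\lambda\le\lambda^*(\tau)$. For every $\lambda>\lambda^*(\tau)$, this task is PPAD-complete, as hard as computing a Nash equilibrium.

## 2 Related Work

**Conformal training.** Stutz et al. (2022) and Einbinder et al. (2022) use mini-batch score distributions, as Mackey et al. (2018) did for constrained classification. Le Bars and Humbert (2025) smooth the empirical quantile. Jia et al. (2025) replace the set size with a rank-weighted surrogate. We optimize the objective of Shi et al. without changing it.

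**Nonsmooth optimization.** Zhang et al. (2020) gave dimension-free guarantees for Goldstein stationarity. Cutkosky et al. (2023) obtained the optimal stochastic rate $\delta^{-1}\epsilon^{-3}$, and our outer loop and its analysis are theirs. Applied directly to an exact quantile, their method costs $n\delta^{-1}\epsilon^{-3}$ evaluations. We remove this product by re-examining a score only when it could have reached the quantile. That principle comes from data structures for moving points (Kahan, 1991; Basch et al., 1999).

Our lower bound adapts the chain of Carmon et al. (2020). It hides each link in a random component, as Carmon et al. (2021) did for a maximum of convex functions.

**Complexity of fixed points.** Anagnostides et al. (2026) show that performatively stable points are PPAD-complete, using vector-valued feedback. DPSM feeds back a single scalar, through a prescribed loss. Our reduction starts from the hardness of quadratic min-max optimization (Bernasconi et al., 2026), which builds on Bernasconi and Castiglioni (2026). We also use the known device, employed in the former paper, of evaluating a shallow circuit with terms of decreasing weight.

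## 3 Background and Motivation

**Notations.** We fix a miscoverage level $\alpha\in(0,1)$, a temperature $\tau>0$ and a weight $\lambda>0$, all rational. Constants $c,C>0$ depend only on these three and may change from line to line. Let $\sigma$ be the sigmoid.

A softmax classifier $f_\theta$, $\theta\in\mathbb R^d$, has logits that are Lipschitz in $\theta$. Sample $i$ has the HPS score $S_i(\theta)=1-f_\theta(X_i)_{Y_i}$ and the loss
$$\ell_i(\theta,q)=-\log f_\theta(X_i)_{Y_i}+\lambda\sum_y\sigma\Big(\frac{q-1+f_\theta(X_i)_y}{\tau}\Big).$$
Write $L=\frac1n\sum_i\ell_i$, and let $S_{(j)}$ be the $j$-th smallest score.

**The bilevel problem.** Let $k=\lceil(1-\alpha)n\rceil$ and $Q(\theta)=S_{(k)}(\theta)$. The minimizers of the average pinball loss form the interval
$$\mathcal U(\theta)=[S_{(k)},\,S_{(\lfloor(1-\alpha)n\rfloor+1)}].$$
Shi et al. minimize $L(\theta,q)$ subject to $q\in\mathcal U(\theta)$. Since $L$ increases in $q$, this is the problem
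$$\min_\theta\ \Phi(\theta):=L(\theta,Q(\theta)).\tag{1}$$

**The DPSM iteration** is
$$\theta_{t+1}=\theta_t-\eta\,\widehat\nabla_\theta L(\theta_t,q_t),\qquad q_{t+1}=q_t-\gamma\big(\widehat F_t-(1-\alpha)\big).\tag{2}$$
Here $\widehat\nabla_\theta L$ is a mini-batch gradient, and $\widehat F_t$ is the fraction of a mini-batch with $S_i(\theta_t)\le q_t$. We draw fresh uniform batches from the whole sample, so that (2) uses the losses in (1). Shi et al. also split the sample into two random halves; see Remark 3.3.

**Definition 3.1** (Rest point). A pair $(\theta,q)$ is an *$\epsilon$-rest point* if $\|\nabla_\theta L(\theta,q)\|\le\epsilon$ and $\operatorname{dist}(q,\mathcal U(\theta))\le\epsilon$.

These are the approximate fixed points of (2).

**Binary models.** With two classes, let the margin $m_i(\theta)$ be the logit of the true label. Then $S_i=\sigma(-m_i)$ and $\ell_i=\phi(m_i,q)$, where
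$$\phi(m,q)=\log(1+e^{-m})+\lambda\psi(\sigma(m),q),\qquad \psi(p,q)=\sigma\Big(\frac{q-p}\tau\Big)+\sigma\Big(\frac{q-1+p}\tau\Big).$$
A *logistic instance* has $m_i=b_i+\langle a_i,\theta\rangle$, with rational data satisfying $\|a_i\|\le1$ and $|b_i|\le B$. This is a linear correction to the logits of a frozen model. Define
$$\frac1{\lambda^*(\tau)}=\max_{p,q\in[0,1]}-\partial_p\big[p(1-p)\,\partial_p\psi(p,q)\big].\tag{3}$$
The maximum is positive, as $(p,q)=(\frac12,1)$ shows.

**Theorem 3.2** (Sharp threshold for DPSM). *Consider logistic instances and $\epsilon\in(0,1)$.*

*(a) Let $\lambda\le\lambda^*(\tau)$. There is a polynomial $N_0(n,B,1/\epsilon)$ with the following property. For $N\ge N_0$, run (2) with $\theta_0=0$, $q_0\in[0,1]$, $\eta=1/N$, $\gamma=1/N^2$ and any batch size. With probability at least $0.99$, one of the first $CnN^2$ iterates is an $\epsilon$-rest point.*

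*(b) Let $\lambda>\lambda^*(\tau)$. Finding an $\epsilon$-rest point, with $B$ and $1/\epsilon$ given in unary, is PPAD-complete.*

**Remark 3.3.** Above the threshold, no efficient choice of step sizes, batch sizes, momentum or initialization gives DPSM a polynomial guarantee, unless all of PPAD has randomized polynomial-time algorithms. This conclusion also holds with the random split (Appendix A.4). Part (a) is proved only without the split.

Since $\max|\sigma''|=1/(6\sqrt3)$ and $|\partial_p\psi|\le1/(4\tau)$, for $\tau\le0.37$ we have
$$\frac1{12\sqrt3\,\tau^2}\le\frac1{\lambda^*(\tau)}\le\frac1{12\sqrt3\,\tau^2}+\frac1{4\tau}.$$
The left side is the value at $p=\frac12$, $q=\frac12+\tau\log(2+\sqrt3)$. For example, $0.13<\lambda^*(0.1)<0.21$. The tractable range shrinks quadratically as the sigmoid approaches the true set size.

## 4 The Lazy DPSM Method

Wherever $Q$ and the logits are differentiable,
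$$\nabla\Phi=\nabla_\theta L+\partial_qL\cdot\nabla Q.$$
Iteration (2) omits the second term. Restoring it makes the update a stochastic gradient of $\Phi$, and the remaining task is to find the sample at the quantile cheaply.

### 4.1 Algorithm and Convergence Guarantee

The function $\Phi$ is nonconvex and nonsmooth, so we use the standard notion for that setting. Let $\partial_\delta\Phi(\theta)$ be the convex hull of the Clarke subgradients at points within distance $\delta$ of $\theta$. The point $\theta$ is *$(\delta,\epsilon)$-stationary* if $\operatorname{dist}(0,\partial_\delta\Phi(\theta))\le\epsilon$.

**Assumption 4.1** (Lipschitz model). Each $S_i$ is $1$-Lipschitz. For $q\in[0,1]$, each $\ell_i(\cdot,q)$ is $G_1$-Lipschitz and $|\partial_q\ell_i|\le G_2$. Put $G=G_1+G_2$.

**Assumption 4.2** (Score density). For all $\theta$ and $r\ge0$,
$$\#\{i:|S_i(\theta)-Q(\theta)|\le r\}\le\kappa_0+\kappa nr.$$

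The lower half of the bi-Lipschitz assumption of Shi et al., with constant $L_1$, implies Assumption 4.2 with $\kappa_0=1$ and $\kappa=2/L_1$. Unlike theirs, our assumption allows ties.

**Algorithm 1: Lazy DPSM**

Set $M=\lceil36G^2/\epsilon^2\rceil$, $T=M\lceil6\Delta/(\delta\epsilon)\rceil$, $D=\delta/(M+1)$, $\eta=2D/(G\sqrt M)$, $\rho_l=2^{l+3}D$ and $v_1=0$.

1. Evaluate all scores at $w_0=\theta_0$. For $0\le l\le1+\log_2T$, store *level $l$*: the list $A_l=\{i:|S_i-Q|\le\rho_l\}$ and the count $N_l=\#\{i:S_i<Q-\rho_l\}$.
2. For $t=1,\dots,T$:
   - Draw $s_t$ uniformly from $[0,1]$ and $\xi_t$ uniformly from the ball of radius $D$. Put $w_t=\theta_{t-1}+s_tv_t+\xi_t$ and $\theta_t=\theta_{t-1}+v_t$.
   - Let $2^l$ be the largest power of two dividing $t$. Evaluate $S_i(w_t)$ for $i\in A_{l+1}$ only. Let $q_t$ be the $(k-N_{l+1})$-th smallest of these values, attained by sample $i_t$. Rebuild levels $0,\dots,l$ at $w_t$.
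   - Draw a uniform sample $j$ and put $g_t=\nabla_\theta\ell_j(w_t,q_t)+\partial_q\ell_j(w_t,q_t)\,\nabla S_{i_t}(w_t)$.
   - Let $v_{t+1}$ be the projection of $v_t-\eta g_t$ onto the ball of radius $D$.
3. Output $\widehat\theta$, uniform on $\{\theta_0,\theta_M,\dots,\theta_{T-M}\}$.

**Theorem 4.3** (Convergence and cost). *Suppose that Assumption 4.1 holds, $\epsilon\le G$, and $\Delta\ge\max\{\Phi(\theta_0)-\inf\Phi,\ \delta\epsilon\}$. Then*
$$\mathbb E\operatorname{dist}(0,\partial_\delta\Phi(\widehat\theta))\le\epsilon,$$
*and Algorithm 1 uses $2T=O(G^2\Delta\,\delta^{-1}\epsilon^{-3})$ single-sample gradients. If Assumption 4.2 also holds, the number of score evaluations is at most*
$$n+2\kappa_0T+112\,\frac{\kappa n\Delta}\epsilon\,(1+\log_2T).$$

**Remark 4.4.** This answers the challenge of Shi et al. for Problem (1). It needs no convexity, no smoothness of the network and no uniqueness at the lower level. Assumption 4.2 affects only the cost, and it is used only at the points $w_t$.

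### 4.2 A Matching Lower Bound

A *query* $(i,\theta)$ reveals the logits of sample $i$ on an arbitrarily small neighborhood of $\theta$. This covers both values and gradients.

**Theorem 4.5** (Lower bound). *Let $160\le\kappa\le c/\max(\delta,\epsilon)$ and $n\ge C/\epsilon$. There is a dimension $d=\operatorname{poly}(1/\epsilon)\log n$ in which the following holds. For every randomized algorithm making at most $c\kappa n/\epsilon$ queries, there is a binary instance on which its output fails to be $(\delta,\epsilon)$-stationary with probability at least $2/3$. The instance has $1$-Lipschitz margins, has $\Phi(0)\le C$, and satisfies Assumption 4.2 with $\kappa_0=2$ and the given $\kappa$.*

**Remark 4.6.** For these parameters and $\kappa n\ge\delta^{-1}\epsilon^{-2}$, the dimension-free query complexity of (1) is therefore $\tilde\Theta(\kappa n/\epsilon)$. In particular, the cost of the exact quantile must grow linearly in $n$, unlike that of ordinary stochastic optimization.

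## 5 Conclusion

A stationary point of the exact bilevel objective can be found with as many gradients as in single-level stochastic optimization. Under a density bound, the additional forward passes are optimal up to a logarithm in the range of Remark 4.6. For logistic instances, the DPSM iteration has a polynomial guarantee up to $\lambda^*(\tau)$ and faces a PPAD-complete problem beyond it.

These results concern stationarity and fixed points, not global minimization. The hard instances are worst-case constructions, so they do not contradict the stable training reported by Shi et al. We have not evaluated Lazy DPSM experimentally, and the optimal complexity for small $n$ is not determined here.

## References

- Anagnostides, Chauhan, Panageas, Sandholm, Yan (2026). On the computational complexity of performative prediction. arXiv:2601.20180.
- Basch, Guibas, Hershberger (1999). Data structures for mobile data. *J. Algorithms*.
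- Bernasconi, Castiglioni (2026). The complexity of min-max optimization with product constraints. arXiv:2602.04665.
- Bernasconi, Castiglioni, Celli, Hollender (2026). The complexity of min-max optimization for quadratic polynomials. arXiv:2606.17000.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Carmon, Jambulapati, Jin, Sidford (2021). Thinking inside the ball: near-optimal minimization of the maximal loss. *COLT*.
- Cutkosky, Mehta, Orabona (2023). Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion. *ICML*.
- Einbinder, Romano, Sesia, Zhou (2022). Training uncertainty-aware classifiers with conformalized deep learning. *NeurIPS*.
- Jia, Shi, Liu, Xu, Yan (2025). Cost-sensitive conformal training with provably controllable learning bounds. arXiv:2511.17861.
- Kahan (1991). A model for data in motion. *STOC*.
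- Le Bars, Humbert (2025). On volume minimization in conformal regression. arXiv:2502.09985.
- Mackey, Luo, Eban (2018). Constrained classification and ranking via quantiles. arXiv:1803.00067.
- Papadimitriou (1994). On the complexity of the parity argument and other inefficient proofs of existence. *JCSS*.
- Shi, Shahrokhi, Jia, Chen, Doppa, Yan (2025). Direct prediction set minimization via bilevel conformal classifier training. *ICML*.
- Stutz, Dvijotham, Cemgil, Doucet (2022). Learning optimal conformal classifiers. *ICLR*.
- Vovk, Gammerman, Shafer (2005). *Algorithmic Learning in a Random World*. Springer.
- Zhang, Lin, Jegelka, Sra, Jadbabaie (2020). Complexity of finding stationary points of nonconvex nonsmooth functions. *ICML*.

## Appendix A. Proofs for Section 3

Subscripts on $\phi$ denote partial derivatives. All derivatives of $\phi$ of orders one to three are bounded by $C$. With $p=\sigma(m)$, direct differentiation gives
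$$|\phi_m+\mathbb 1[m<0]|\le Ce^{-|m|},\qquad \phi_{mm}=p(1-p)\big(1+\lambda\,\partial_p[p(1-p)\partial_p\psi]\big).\tag{4}$$
Thus $\phi(\cdot,q)$ is convex for all $q\in[0,1]$ exactly when $\lambda\le\lambda^*(\tau)$.

### A.1 Proof for Theorem 3.2(a)

We show that the gradient becomes small and stays small, while $q_t$ must eventually meet $\mathcal U(\theta_t)$.

Let $c_\alpha$ be the reciprocal of the denominator of $\alpha$. Put $W=\lceil N^{3/2}\rceil$ and $T=W+\lceil4nN^2/c_\alpha\rceil$. The scores lie in $(0,1)$, so $q_t\in[-\gamma,1+\gamma]$ for all $t$. Hence $\nabla_\theta^2L\succeq-C\gamma I$ along the run.

Let $L_t=L(\theta_t,q_t)$ and $V_t=\|\nabla_\theta L(\theta_t,q_t)\|^2$. Since $\gamma=\eta^2$, Taylor's theorem gives
$$L_{t+1}\le L_t-\eta V_t+\eta\xi_t+C\eta^2,\qquad V_{t+1}\le V_t+\eta\xi'_t+C\eta^2,\tag{5}$$
where $\xi_t,\xi'_t$ are martingale differences bounded by $C$. The second inequality uses the Hessian bound on the drift $-2\eta\langle\nabla_\theta L,\nabla^2_\theta L\,\nabla_\theta L\rangle$.

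Let $\xi''_t$ be $\widehat F_t$ minus its conditional mean. By Azuma's inequality and a union bound, with probability at least $0.99$, every sum of $l$ consecutive terms of $\xi$, $\xi'$ or $\xi''$ up to time $T$ is at most $C\sqrt{l\log T}$ in absolute value. We work on this event. Below, "large $N$" means larger than a polynomial in $n,B,1/\epsilon$.

*The gradient stays small.* Summing (5) gives $L_t\le C(B+n\log T)$ for $t\le T$. Suppose that $V_t>\epsilon^2$ for some $t\in[W,T]$. For large $N$ and all $s\in[t-W,t]$, (5) gives
$$V_s\ge\epsilon^2-CN^{-1/4}\sqrt{\log T}\ge\epsilon^2/2.$$
Then $L_t\le L_{t-W}-\sqrt N\epsilon^2/2+1$, which is negative for large $N$. This is impossible, so $V_t\le\epsilon^2$ throughout $[W,T]$.

*The threshold meets the quantile.* Suppose that $\operatorname{dist}(q_t,\mathcal U(\theta_t))>\epsilon$ throughout $[W,T]$. In one step, $q_t$ and the endpoints of $\mathcal U(\theta_t)$ move by at most $C/N<\epsilon/2$. So $q_t$ remains on one side of $\mathcal U(\theta_t)$.

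The conditional mean of $\widehat F_t-(1-\alpha)$ then has a fixed sign and magnitude at least $c_\alpha/n$. Consequently
$$|q_T-q_W|\ge4-C\gamma\sqrt{T\log T}\ge3,$$
which contradicts $q_t\in[-\gamma,1+\gamma]$. ∎

### A.2 Proof for Theorem 3.2(b)

Call a point $\theta$ of a box a *$\xi$-solution* of a vector field $F$ if

- $F_j(\theta)\ge-\xi$ whenever $\theta_j$ is below its upper bound, and
- $F_j(\theta)\le\xi$ whenever $\theta_j$ is above its lower bound.

We need two lemmas, whose proofs follow this one.

**Lemma A.1** (Scalar feedback). *It is PPAD-hard to find a $\xi$-solution on $[-1,1]^d$ of*
$$F(\theta)=A\theta+\mathbf f+\langle\mathbf e,\theta\rangle\,\mathbf g,$$
*where $A$ is symmetric, and $1/\xi$ and all entries are bounded by a polynomial in $d$.*

**Lemma A.2** (Encoding as data). *If $\lambda>\lambda^*(\tau)$, the problem in Lemma A.1 reduces in polynomial time to finding an $\epsilon$-rest point of a logistic instance with $n,B,1/\epsilon\le\operatorname{poly}(d)$.*

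Together they prove hardness. For membership, let $g(\theta)=\nabla_\theta L(\theta,Q(\theta))$ and $\omega=c\epsilon^2/(1+B)$. The map $-g/\omega$ sends $[-C/\omega,C/\omega]^d$ into itself, is $C/\omega$-Lipschitz, and can be approximated in polynomial time. Finding $\theta$ with $\|\theta+g(\theta)/\omega\|\le1$ is thus an approximate Brouwer problem, which is in PPAD (Papadimitriou, 1994).

By (4), $-m\phi_m\le C$. For such a $\theta$ we therefore have
$$\frac{\|g\|^2}\omega\le\|g\|-\langle g,\theta\rangle=\|g\|-\frac1n\sum_i\phi_m(m_i,Q)(m_i-b_i)\le C(1+B).$$
So $\|g\|\le\epsilon$, and $\theta$ together with an approximation of $Q(\theta)$ is an $\epsilon$-rest point. ∎

### A.3 Proof for Lemma A.1

We use Theorem 4.1 of Bernasconi et al. (2026), with the cube rescaled. Given a quadratic $H$ with polynomially bounded coefficients and $\epsilon_0=1/\operatorname{poly}(J)$, it is PPAD-hard to find $x,y\in[-1,1]^J$ such that, for all $j$ and all $x_j',y_j'\in[-1,1]$,
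$$\partial_{x_j}H\cdot(x_j'-x_j)\ge-\epsilon_0,\qquad\partial_{y_j}H\cdot(y_j'-y_j)\le\epsilon_0.\tag{6}$$

The idea is to let the maximizing variables minimize instead, on a larger box. This creates spurious solutions on the new boundary, and one scalar will exclude all of them.

**Construction.** Add dummy variables so that $J$ is even. Let $G$ bound $\|\nabla H\|_\infty$ on $[-2,2]^{2J}$, and put
$$\gamma=\frac1{8J},\qquad W=\frac{G+1}\gamma,\qquad r_j=\frac{J+1-j}{2J}.$$
Let $\zeta$ be a sufficiently small inverse polynomial. In this proof, $O(\cdot)$ hides polynomials in $J$ that do not depend on $\zeta$.

The variables are $x\in[-1,1]^J$, $y\in[-2,2]^J$ and $\mu_j^\pm,s_j^\pm,u_j^\pm\in[0,1]$. Define
$$\mathcal P=H+\sum_{j,\pm}\Big[W\mu_j^\pm(1\mp y_j)+\frac\zeta2(s_j^\pm\mp y_j+1)^2+\frac{\zeta^2}2\Big(u_j^\pm-s_j^\pm+\sum_{i<j}(s_i^++s_i^-)\Big)^2\Big].$$
The feedback scalar is $t=\sum_j(-1)^j(u_j^+-u_j^-)$. Let $F=\nabla\mathcal P+t\,\mathbf g$, where $\mathbf g$ has entry $-W/r_j$ at $y_j$ and is zero elsewhere.

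Rescaling the box to a cube preserves this form and changes the accuracy by a factor of at most two. It therefore suffices to decode a $\zeta^3$-solution.

**Step 1: the auxiliary variables.** Suppose that a coordinate $z\in[0,1]$ has field $a(z-z_0)+\nu$ with $a>0$. At a $\xi$-solution, $z$ is within $(\xi+|\nu|)/a$ of the projection of $z_0$ onto $[0,1]$. Apply this first to the $s_j^\pm$ and then to the $u_j^\pm$. In terms of the overshoot $o_j=(y_j-1)_+-(-y_j-1)_+\in[-1,1]$, we obtain
$$t=\sum_j(-1)^j\operatorname{sgn}(o_j)\Big(|o_j|-\sum_{i<j}|o_i|\Big)_++O(\zeta).\tag{7}$$
Moreover, $\mu_j^\pm=1$ if $\pm y_j>1+\zeta$, and $\mu_j^\pm=0$ if $\pm y_j<1-\zeta$.

Put $\nu_j=\mu_j^+-\mu_j^-\in[-1,1]$. Then
$$F_{y_j}=\partial_{y_j}H-W(\nu_j+t/r_j)+O(\zeta).\tag{8}$$
Thus $y_j<2$ implies $t\le-\nu_jr_j+\gamma$, and $y_j>-2$ implies $t\ge-\nu_jr_j-\gamma$. Two facts follow.

- (i) If $|t|>r_j+\gamma$, then $o_j=\operatorname{sgn}t$.
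- (ii) If $\zeta<|o_j|<1$, then $|t+\operatorname{sgn}(o_j)\,r_j|\le\gamma$.

**Step 2: every $|o_j|$ is at most $\zeta$.** Otherwise, let $j$ be the first index with $|o_j|>\zeta$, and let $\varsigma=\operatorname{sgn}o_j$. We claim that $t=(-1)^j\varsigma+O(\zeta)$.

- If $|o_j|=1$, all later terms of (7) vanish, and the claim follows.
- If $|o_j|<1$ and $j<J$, then (ii) gives $-\varsigma t\ge r_j-\gamma>r_{j+1}+\gamma$. By (i), $o_{j+1}=-\varsigma$. Terms $j$ and $j+1$ of (7) now add up to $(-1)^j\varsigma+O(\zeta)$, and later terms vanish.
- The case $|o_j|<1$, $j=J$ cannot occur. Since $J$ is even, (7) would give $\varsigma t\ge-O(\zeta)$, while (ii) gives $\varsigma t\le-3\gamma$.

The claim implies $|t|>r_1+\gamma$, so (i) gives $o_1=(-1)^j\varsigma$. Hence $j=1$ and $\varsigma=o_1=-\varsigma$, a contradiction.

**Step 3: decoding.** Now $|y_j|\le1+\zeta$ for all $j$, and $t=O(\zeta)$ by (7). Each $y_j$ is interior to $[-2,2]$, so (8) gives $\partial_{y_j}H=W\nu_j+O(\zeta)$. This is at most $O(\zeta)$ if $y_j<1-\zeta$, and at least $-O(\zeta)$ if $y_j>-1+\zeta$.

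Also $F_x=\nabla_xH$. After $y$ is clipped to $[-1,1]^J$, the pair $(x,y)$ satisfies (6) with error $O(\zeta)\le\epsilon_0$. ∎

### A.4 Proof for Lemma A.2

**Operating points.** Since $\lambda>\lambda^*$, by (4) there are rationals $\bar m$ and $b_-$ such that $\phi_{mm}(b_-,\bar q)<0$, where $\bar q=\sigma(-\bar m)$. Since $\int\phi_{mm}\,dm=1$, there is $b_+$ with $\phi_{mm}(b_+,\bar q)>0$.

The function $\partial_q\psi(\cdot,\bar q)$ is positive and analytic on $\mathbb R$, and it vanishes at infinity. It is therefore nonconstant on $(0,1)$, which gives $b_0$ with $\beta:=\phi_{mq}(b_0,\bar q)\ne0$.

These conditions are open, so we may take $b_-,b_+,b_0$ rational and different from $\bar m$. All of them depend only on $\tau$ and $\lambda$.

**The data.** In this proof, $O(\cdot)$ hides polynomials in $d$. Let $N$ be a sufficiently large polynomial in $d$, and let $w=2dN^5$. By polarization, write $A=\sum_l\varsigma_lv_lv_l^\top$ with $\varsigma_l=\pm1$ and at most $2d^2$ terms. We specify the samples by their margins.

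1. *Curvature.* For each $l$ and each sign, take $N^{11}$ copies of
$$b_{\varsigma_l}\pm N^{-2}\langle v_l,\theta\rangle\big/\sqrt{2|\phi_{mm}(b_{\varsigma_l},\bar q)|}.$$
2. *Coupling.* Take $N^{11}$ copies of $b_0+N^{-3}\langle\mathbf g,\theta\rangle/\beta$.
3. *Constant force.* Let $\mathbf f'=N\phi_m(b_0,\bar q)\,\mathbf g/\beta$ and $a=N^7(\mathbf f'-\mathbf f)$. Take one sample with margin $\langle a,\theta\rangle-2\|a\|_1-N$.
4. *Walls.* For each $j\le d$, each sign and each $l=1,\dots,N^5$, take one sample with margin $N^6(1\mp\theta_j)+l$. There are $w$ of these.
5. *Readers.* Take $3w$ copies of $\bar m-\langle\mathbf e,\theta\rangle/(N\sigma'(\bar m))$.
6. *Padding.* Call a sample of group 1, 2, 3 or 6 *low* if its offset exceeds $\bar m$. Add samples with constant margins $\bar m\pm1$ so that exactly $\lfloor(1-\alpha)n\rfloor-2w$ samples are low.

The padding is possible with $n=\lceil4n_0/\min(\alpha,1-\alpha)\rceil$, where $n_0$ is the total size of groups 1–5.

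Put $\epsilon=N^6/n\le N^{-5}$, and let $(\theta,q)$ be an $\epsilon$-rest point. The scaled gradient $\mathcal G=N^{-7}n\nabla_\theta L$ then satisfies $\|\mathcal G\|\le1/N$.

**Step 1: the walls confine $\theta$.** The margins within one wall are spaced by $1$, so the errors in the first bound of (4) sum to at most $C$. Group 4 therefore contributes $\omega_j+O(1/N)$ to $\mathcal G_j$. Here $\omega_j$ is $\operatorname{sgn}(\theta_j)/N$ times the number of negative wall margins for coordinate $j$.

In particular, $\omega_j=0$ if $|\theta_j|\le1$, and $|\omega_j|=N^4$ if $|\theta_j|\ge1+2/N$. Since $\phi_m$ is bounded, all other groups contribute $O(N^2)$ at every $(\theta,q)$. Hence $\|\theta\|_\infty<1+2/N$.

**Step 2: the quantile reads $\langle\mathbf e,\theta\rangle$.** On this box, the low samples have smaller scores than the readers. The other samples of groups 1, 2, 3 and 6 have larger scores. Wherever the $w$ wall scores lie, every order statistic of rank between $\lfloor(1-\alpha)n\rfloor-w+1$ and $\lfloor(1-\alpha)n\rfloor+w$ equals the readers' score. So $\mathcal U(\theta)$ is that single point, and
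$$q=\bar q+\langle\mathbf e,\theta\rangle/N+O(N^{-2}).$$

**Step 3: the gradient computes $F$.** Expand groups 1 and 2 around their offsets and $\bar q$. The margin in group 3 is at most $-N$, so (4) applies to it. Up to $O(1/N)$, the contributions to $\mathcal G$ are as follows.

| Group | Contribution |
|---|---|
| 1 (the two signs cancel the constant terms) | $A\theta$ |
| 2 | $\mathbf f'+\langle\mathbf e,\theta\rangle\mathbf g$ |
| 3 | $\mathbf f-\mathbf f'$ |
| 4 | $\omega$ |
| 5 and 6 | $0$ |

Let $\theta'$ be $\theta$ clipped to $[-1,1]^d$. Then $F(\theta')+\omega=O(1/N)$. We have $\omega_j\le0$ when $\theta'_j<1$, and $\omega_j\ge0$ when $\theta'_j>-1$. So $\theta'$ is a $\xi$-solution for large $N$.

Rounding the data to precision $N^{-20}$, identically across copies, affects none of these estimates. Finally, divide all features and $\epsilon$ by a polynomial upper bound on the feature norms. This only rescales $\theta$ and gives a logistic instance. ∎

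**The random split.** Replicate every sample $2M$ times, where $M=\lceil C\zeta^{-2}\log n\rceil$ and $\zeta=c\epsilon/n$. By Hoeffding's inequality for sampling without replacement, with probability at least $0.99$ each half contains $(1\pm\zeta)M$ copies of every sample.

Using the halves then changes the gradient by at most $C\zeta\le\epsilon/2$. It changes the empirical distribution function by less than $1/n$, which Step 2 tolerates. So an $\epsilon/2$-rest point of the split iteration decodes in the same way, as claimed in Remark 3.3.

## Appendix B. Proof for Theorem 4.3

We need the following lemma, whose proof is deferred to the end of this section.

**Lemma B.1** (Lazy selection is exact). *In Algorithm 1, $q_t=S_{i_t}(w_t)=Q(w_t)$ for every $t$. Under Assumption 4.2, the number of score evaluations is at most $n+2\kappa_0T+16\kappa nDT(1+\log_2T)$.*

The cost bound follows because $DT\le\delta\lceil6\Delta/(\delta\epsilon)\rceil\le7\Delta/\epsilon$. It remains to prove stationarity.

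The gradient of a Lipschitz function vanishes almost everywhere on its zero set. Thus $\nabla S_i=\nabla Q$ almost everywhere on $\{S_i=Q\}$, even when scores tie. Since $w_t$ has a density given the past, $g_t$ is an unbiased estimate of $\nabla\Phi(w_t)$, and $\|g_t\|\le G$.

We now follow Cutkosky et al. (2023). Let $\Phi_D(\theta)=\mathbb E\,\Phi(\theta+\xi_1)$. Averaging over $s_t$ and $\xi_t$ gives
$$\mathbb E\langle g_t,v_t\rangle=\mathbb E[\Phi_D(\theta_t)-\Phi_D(\theta_{t-1})].$$
Since $\Phi$ is $G$-Lipschitz, the sum of these terms is at least $-\Delta-GD$.

Split the steps into consecutive blocks of length $M$. On each block $I$ and for every $\|u\|\le D$, projected online gradient descent satisfies
$$\sum_{t\in I}\langle g_t,v_t-u\rangle\le\frac{(2D)^2}{2\eta}+\frac{\eta G^2M}2=2DG\sqrt M.$$
Take $u$ of norm $D$, opposite to $\sum_Ig_t$. Since $\mathbb E\|\sum_I(g_t-\nabla\Phi(w_t))\|\le G\sqrt M$, we obtain
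$$\mathbb E\sum_{t\in I}\langle g_t,v_t\rangle\le3DG\sqrt M-DM\,\mathbb E\|\bar g_I\|,\qquad\bar g_I:=\frac1M\sum_{t\in I}\nabla\Phi(w_t).$$
Summing over the blocks, the average of $\mathbb E\|\bar g_I\|$ is at most
$$\frac\Delta{DT}+\frac GT+\frac{3G}{\sqrt M}\le\frac\epsilon3+\frac\epsilon{36}+\frac\epsilon2\le\epsilon.$$
All $w_t$ in a block lie within $(M+1)D=\delta$ of its starting point. Hence $\bar g_I$ belongs to $\partial_\delta\Phi$ at that point. ∎

**Proof for Lemma B.1.** We have $\|w_t-w_{t-1}\|\le4D$, and both $S_i$ and $Q$ are $1$-Lipschitz. So $S_i-Q$ changes by at most $8D$ per step.

We show by induction that every level is correct at the time it is built. Let $2^l$ be the largest power of two dividing $t$. Level $l+1$ was last built at time $t-2^l$. A sample outside $A_{l+1}$ was then more than $\rho_{l+1}$ away from $Q$. It is now more than $\rho_{l+1}-8D\cdot2^l=\rho_l$ away, on the same side.

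Therefore $Q(w_t)$ has rank $k-N_{l+1}$ within $A_{l+1}$, and the scores in $A_{l+1}$ determine levels $0,\dots,l$.

A given $l$ occurs at most $T/2^l$ times. Each occurrence costs $|A_{l+1}|\le\kappa_0+\kappa n2^{l+4}D$ evaluations. Summing over $0\le l\le\log_2T$ gives the bound. ∎

## Appendix C. Proof for Theorem 4.5

The quantile will decrease along a chain of hidden directions. Each direction is first revealed by one random sample, which the algorithm has to find.

**Construction.** Let $\beta$ and $c_1$ be small constants, chosen in this order and before the constants of the theorem. Put
$$s=160/\kappa,\qquad J=\lfloor c_1/(s\epsilon)\rfloor,\qquad R=2000J,\qquad n'=\lfloor\beta n\rfloor.$$
The hypotheses give $2\delta\le s\le1$, and they make $s^2J\asymp1/(\kappa\epsilon)$ as large a constant as we need.

Let $u_1,\dots,u_J$ be a uniformly random orthonormal system in $\mathbb R^d$, and let $\Pi$ be the projection onto the ball of radius $R$. Put $z_j=\langle u_j,\Pi(\theta/s)\rangle$ and $z_0=8$. Write $[\,\cdot\,]$ for clipping to $[0,1]$, and let $\Psi(t)=[t-6]$ and $\Lambda(t)=[\frac12+\frac t{20}]$. Define
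$$h=\frac1J\sum_{j=1}^J\big(\Psi(z_{j-1})\Lambda(z_j)-\Psi(-z_{j-1})\Lambda(-z_j)\big),$$
$$\pi_j=\max\Big\{(5-|z_{j-1}|)_+,\ \max_{l\ge j}(|z_l|-1)_+\Big\},$$
$$\tilde h=h-\frac1{20J}\sum_{j=1}^J[2-\pi_j]\,\Psi(|z_{j-1}|)\,z_j.$$

For $j<j'$, the coordinate $z_{j'-1}$ shows that $\pi_j+\pi_{j'}\ge4$. So at most one $\pi_j$ is below $2$, and $|z_j|<3$ for that index. This gives $|h|\le1$ and $|h-\tilde h|\le3/(20J)\le s/16$. For almost every $z$:

- (P1) $0\le\partial_lh\le2/J$ and $|\partial_l\tilde h|\le3/J$. Both derivatives vanish if $|z_l|>10$.
- (P2) $\partial_jh\ge1/(20J)$ if $|z_{j-1}|\ge7$ and $|z_j|<10$.

Let $m^{\rm cap}=\tilde h+s/8$, and for $1\le j\le J$ define
$$m^{(j)}=\min\Big\{m^{\rm cap},\ h+\frac s2(\pi_j-1)_+\Big\},\qquad m^{(0)}=\min\Big\{m^{\rm cap},\ h+\frac s2\big(1-\min_l\pi_l\big)_+\Big\}.$$
The samples have the following margins.

- One sample has margin $m^{(0)}$.
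- There are $n'$ *candidates*, among which $i_1,\dots,i_J$ are drawn independently and uniformly. The margin of candidate $i$ is the minimum of $m^{\rm cap}$ and all $m^{(j)}$ with $i_j=i$.
- Another $k-n'-1$ samples have margin $2$.
- The remaining $n-k$ samples have margin $-M_0-(\|\theta\|-sR)_+$. Here $M_0\ge2$ is a constant such that $\phi_m\le-1/2$ for $m\le-M_0$, which exists by (4).

**The instance is admissible.** By (P1), $h$ and $\tilde h$ are $3/(s\sqrt J)$-Lipschitz in $\theta$. So all margins are $1$-Lipschitz, and $\Phi(0)\le C$.

We have $\min_{j\ge0}m^{(j)}=h$, so $Q=\sigma(-h)$. Also $m^{(j)}=m^{\rm cap}$ when $\pi_j\ge2$. Hence all but two margins differ from $h$ by at least $s/16$. Since $\sigma'\ge0.1$ on $[-2,2]$, their scores differ from $Q$ by at least $s/160=1/\kappa$. This gives Assumption 4.2 with $\kappa_0=2$.

We need two lemmas.

**Lemma C.1** (No early stationary point). *If $|z_J(\theta)|<1$, then $\theta$ is not $(\delta,\epsilon)$-stationary.*

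**Lemma C.2** (Slow discovery). *Let $d\ge J+CR^2\log(nJ)$. If an algorithm makes fewer than $Jn'/8$ queries, its output satisfies $|z_J|<1$ with probability at least $2/3$.*

Since $Jn'/8=\Omega(\kappa n/\epsilon)$, averaging over the random instance proves the theorem. ∎

### C.1 Proof for Lemma C.1

Let $x=\theta/s$, and let $j\ge1$ be the first index with $|z_j(\theta)|<8$. Put
$$v=u_j-\frac{2x}{\max(R,\|x\|)},$$
so that $\|v\|\le3$. We show that $\langle\nabla\Phi(sx'),v\rangle\le-4\epsilon$ for almost every $x'$ with $\|x'-x\|<1$. Since $\delta\le s/2$, every element of $\partial_\delta\Phi(\theta)$ then has norm at least $4\epsilon/3$.

With gradients taken in $\theta$, almost everywhere
$$\nabla\Phi=-a\nabla h+a'\nabla\tilde h+a''\,\mathbb 1[\|x'\|>R]\,\frac{x'}{\|x'\|}+O(1/n),$$
where $a,a''\in[c,C]$ and $|a'|\le C\beta$. The four terms come from the quantile, the capped samples, the last group of samples, and the at most two samples of the first two groups that lie below the cap.

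*Case $\|x'\|<R$.* At $x'$ we have $|z_{j-1}|\ge7$ and $|z_j|<9$, so (P2) applies. By (P1), only coordinates with $|\langle u_l,x\rangle|\le11$ have nonzero derivatives. Therefore
$$s\langle\nabla h,v\rangle\ge\frac1{20J}-\frac{44}R\ge\frac1{40J},\qquad s|\langle\nabla\tilde h,v\rangle|\le\frac3J+\frac{66}R\le\frac4J.$$
For small $\beta$, this gives $\langle\nabla\Phi,v\rangle\le-c/(sJ)+C/n$. That is at most $-4\epsilon$ when $c_1$ is small and $n\ge C/\epsilon$.

*Case $\|x'\|>R$.* Here
$$\Big\langle\frac{x'}{\|x'\|},v\Big\rangle\le1-2\,\frac{\|x'\|-1}{\|x'\|+1}\le-\frac12.$$
The other terms contribute $O(1/(s\sqrt J)+1/n)$, which is as small as we need. So $\langle\nabla\Phi,v\rangle\le-c\le-4\epsilon$. ∎

### C.2 Proof for Lemma C.2

Call a point *$j$-tame* if $|z_l|<1$ for all $l\ge j$. On this open set, the following hold.

- For $l>j$ we have $\pi_l>4$, so $m^{(l)}=m^{\rm cap}$. For $l\le j$, $\pi_l$ depends only on $z_1,\dots,z_{j-1}$.
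- The only part of $h$ that involves $z_j,\dots,z_J$ is $\Psi(|z_{j-1}|)z_j/(20J)$.
- If $\Psi(|z_{j-1}|)>0$, then $\pi_j=0$. In that case this part cancels in $\tilde h$, and $m^{(l)}=m^{\rm cap}$ for all $l\ne j$, including $l=0$.

Hence, near a $j$-tame point, every sample other than $i_j$ is determined by $(u_l,i_l)_{l<j}$. Sample $i_j$ is determined by $(u_l,i_l)_{l\le j}$.

Consider a simulated run that starts in stage $1$. When sample $i_j$ is queried during stage $j$, the run moves to stage $j+1$. After this update, if the stage is $j$, the query is answered using only $(u_l,i_l)_{l<j}$, with $z_j,\dots,z_J$ set to zero. The simulated and real runs agree as long as every query is tame for the stage in which it is made. We treat the output as one further query point.

*Queries are tame.* In the simulation, a query made in stage $j$ depends only on the algorithm's coins, the hidden indices and $u_1,\dots,u_{j-1}$. Given these, each $u_l$ with $l\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-J$. So the query fails to be tame with probability at most $2Je^{-(d-J)/(2R^2)}$. By a union bound, all queries are tame with probability at least $0.9$.

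*Stages are long.* At the start of stage $j$, the index $i_j$ is uniform and independent of the past. Until it is hit, the answers do not depend on it. So the stage lasts more than $n'/2$ queries with conditional probability at least $1/2$, where we let the algorithm continue with dummy queries if necessary. By Azuma's inequality, at least $J/4$ stages are this long with probability at least $1-e^{-J/8}\ge0.9$.

On both events, fewer than $Jn'/8$ queries do not complete stage $J$, and the output is tame. Thus $|z_J|<1$ with probability at least $0.8$. ∎
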